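# Sharp Load Thresholds for the Rush-Hour Game with Equal Demands and Linear Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Users with identical demands and individual due dates choose when to enter a processor sharing system whose service rate falls linearly with its occupancy. Each user pays for sojourn time and for the squared deviation from the due date. Let the load $\rho$ be the fraction of the free flow rate that would be lost if all users were present. We establish two sharp thresholds.

First, the finite game in which users must enter in due date order has a pure Nash equilibrium whenever $\rho\le(3-\sqrt5)/2$. For every larger load below one, there are instances with no pure equilibrium.

Second, the fluid game, with no restriction on the order, has a unique equilibrium flow whenever $\rho<1$. This includes loads at which the system becomes hypercongested. An explicit iteration converges to the equilibrium geometrically, with ratio $\rho$. These statements extend to convex penalties, provided that the penalty is differentiable or the due date distribution is atomless. For every $\rho>1$, there are instances with several equilibria. For $\rho<1$, pure equilibria of the finite games converge to the fluid equilibrium as the population grows.

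## 1 Introduction

Commuters heading for a city centre all slow each other down. An entering driver delays those already on the road as well as those who come later. Each driver weighs this congestion against the wish to finish on time. Before such a model can be used for prediction, one needs to know whether these choices have an equilibrium, whether it is unique, and how to find it.

Ravner and Nazarathy [9] introduced a simple model of this situation. There are $N$ users with equal demands, and when $m$ of them are present each is served at rate
$$\beta-\alpha(m-1).$$
User $i$, who arrives at $a_i$ and departs at $d_i$, pays
$$(d_i-d_i^*)^2+\gamma(d_i-a_i). \tag{1.1}$$
Their standing assumption is that the *load* $\rho=\alpha(N-1)/\beta$ is below one, and they study the centralized schedule.

The corresponding game, in which users enter in due date order, was formulated by Ravner, Haviv and Vu [8]. They solved it for two users with a common due date. For larger populations they proposed a best response heuristic, with no guarantee that it finds an equilibrium. They also asked whether the fluid version of the game can be solved. The difficulty is that costs are neither convex nor smooth in the arrival times. See [6] for a survey of arrival timing games.

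In transportation economics, the fluid version is known as the basic bathtub model. For identical users, Arnott, Kokoza and Naji [3] found a closed form equilibrium under piecewise linear costs. Arnott and Buli [2] developed a numerical method for smooth costs, and Zhong et al. [11] derived necessary conditions. Heterogeneous trip lengths are studied in [5] and [7]. Ameli et al. [1] obtained existence results for a more general model using mean field games.

For a queue with constant capacity, uniqueness of the equilibrium is classical [4]. Under linear slowdown, however, throughput decreases once the occupancy exceeds half of the jam level. This is called hypercongestion. It occurs in equilibrium at every load $\rho\in(1/2,1)$, for example with a common due date and small $\gamma$.

We address both games.

* **The ordered finite game** has a pure equilibrium for all $N$, all due dates and all $\gamma>0$ if $\rho\le(3-\sqrt5)/2\approx0.382$. Equivalently, the ratio of the fastest rate to the slowest rate is at most the golden ratio. The constant cannot be improved (Theorem 4.1).
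* **The fluid game** has a unique equilibrium flow throughout the range $\rho<1$ of [9], hypercongested or not. Each step of an explicit iteration multiplies the maximal error in sojourn times by at most $\rho$ (Theorem 6.1). This answers the question of [8]. Uniqueness can fail at every $\rho>1$ (Theorem 6.2).

The first order condition for the fluid game, and the device of following successive entry and exit times, appear for identical users in [2]. Our step is to treat each such chain of times as a discrete boundary value problem with its own maximum principle. The total mass along a chain is $\rho$, and this becomes the contraction ratio. We also use two standard tools, Kakutani's theorem and monotone iteration.

Section 2 defines the two games. Section 3 computes the effect of a deviation, and Section 4 treats the finite game. Section 5 reformulates the fluid game, and Section 6 solves it and relates it to the finite game. Section 7 concludes. Three proofs are placed in the appendix.

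**Notation:** We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $x^+=x\vee0$. One-sided derivatives are $f'_\pm$, and $\|\cdot\|$ is the supremum norm. Empty sums equal zero and empty products equal one.

## 2 Model

We choose units so that the demand and the free flow rate both equal one. Throughout, $\gamma>0$.

### 2.1 The Ordered Game

Let $N\ge2$, $\alpha>0$ and $\rho=\alpha(N-1)<1$. Put
$$v_m=1-\alpha(m-1)\quad(0\le m\le N),\qquad r=v_N=1-\rho .$$
Arrivals and departures satisfy
$$\int_{a_i}^{d_i}v_{q(t)}\,dt=1,\qquad q(t)=\#\{j:a_j\le t<d_j\}.$$

We use the following facts from [9, Sections 2–4]. Each of the vectors $\mathbf a$ and $\mathbf d$ determines the other. Users depart in order of arrival. The correspondence between $\mathbf a$ and $\mathbf d$ is affine on each of finitely many polyhedra. It is also continuous in both directions, because its graph is closed and $1\le d_i-a_i\le1/r$.

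The due dates satisfy $d_1^*\le\dots\le d_N^*$, and costs are given by (1.1). A profile is a vector $a_1\le\dots\le a_N$, and we set $a_0=-\infty$ and $a_{N+1}=\infty$. User $i$ may deviate to any $x\ge a_{i-1}$, in which case each later user $j$ enters at $a_j\vee x$. A profile is a *pure equilibrium* if no deviation lowers the cost of the deviating user. This is Definition 3.1 of [8].

### 2.2 The Fluid Game

Users are labelled by $p\in(0,\rho)$. Their due dates $d_p^*$ are bounded and non-decreasing in $p$. When a mass $q$ is present, the service rate is $v(q)$. Linear slowdown is the case $v(q)=1-q$, so mass is measured in units of the jam level.

More generally, we allow any continuous, strictly decreasing $v$ with $v(0)=1$ and $r:=v(\rho)>0$. We also allow the cost
$$g(d-d_p^*)+\gamma(d-a),$$
under the following assumption.

**(G)** The function $g$ is convex, is minimal at $0$, and tends to infinity in both directions. Either $g$ is differentiable or $d_p^*$ is strictly increasing in $p$.

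Thus (1.1) is covered for all due date distributions, and linear earliness and tardiness penalties are covered for atomless ones. Put $f(u)=u+g(u)/\gamma$.

For an occupancy function $q$, let $T_q(t)$ be the arrival time required to depart at $t$:
$$\int_{T_q(t)}^t v(q(s))\,ds=1 .$$

A *schedule* is a measure on triples $(p,a,d)$ that has bounded support, has Lebesgue first marginal, and satisfies $a=T_q(d)$ almost everywhere. Here $q=A-D$, where $A$ and $D$ are the cumulative arrivals and departures. The schedule is *ordered* if $d$ is a non-decreasing function $d_p$ of $p$. It is an *equilibrium* if, for almost every triple, $d$ minimizes
$$t\mapsto f(t-d_p^*)-T_q(t). \tag{2.1}$$
We identify equilibria that have the same $q$. They give each user the same cost, and Proposition 5.3 shows that they have the same $A$ and $D$.

## 3 Arrival Departure Dynamics

In an ordered profile of the finite game, say that users $l<m$ *overlap* if $d_l\ge a_m$. Let $h_l$ and $k_l$ count the earlier and the later users who overlap $l$. Subtracting the slowdown caused by each overlap gives, as in [9, Proposition 3.1],
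$$v_{k_l+1}d_l-v_{h_l+1}a_l+\alpha\sum_{m=l+1}^{l+k_l}a_m-\alpha\sum_{m=l-h_l}^{l-1}d_m=1. \tag{3.1}$$

A user who postpones entry may hold back a block of later users. Suppose therefore that the $b=j-i+1$ users $i,\dots,j$ all enter at $x\in(a_{i-1},a_{j+1})$, while the other arrivals are fixed. Outside finitely many values of $x$, the overlaps are locally constant. At these points a dot denotes differentiation in $x$, and we write $h=h_i$ and $k=k_j$.

**Lemma 3.1.** *We have $\dot d_l=0$ for $l<i-h$, and $\dot d_l<0$ for $i-h\le l<i$. The departure time of the block satisfies*
$$\dot d_i=\frac{v_h-\alpha bP}{v_{b+k}},\qquad\text{where}\qquad 1\le P:=\prod_{l=i-h}^{i-1}\frac{v_{k_l}}{v_{k_l+1}}\le\frac{v_{N-i+1}}{r}. \tag{3.2}$$

**Proof.** Put $u_l=\alpha b-\alpha\sum_{m<l}\dot d_m$. Users who leave before $x$ are unaffected, so $u_l=\alpha b$ for $l\le i-h$. Differentiating (3.1) gives
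$$v_{k_l+1}\dot d_l=\begin{cases}-u_l,& i-h\le l<i,\\ v_h-u_i,& l=i,\\ u_{l-h_l}-u_l,& l>j.\end{cases} \tag{3.3}$$
In the first case $u_{l+1}=u_lv_{k_l}/v_{k_l+1}$. Hence $\dot d_l<0$ and $u_i=\alpha bP$. Since $k_i+1=b+k$, the formula follows.

The ratio $v_m/v_{m+1}$ increases in $m$, and $k_l\le N-l$. Thus $P\le\prod_{l<i}v_{N-l}/v_{N-l+1}=v_{N-i+1}/r$. ∎

Let $\rho^*=(3-\sqrt5)/2$. The condition $\rho\le\rho^*$ is equivalent to $1/r\le1+r$.

**Lemma 3.2.** *If $\rho\le\rho^*$, then $\dot d_l\ge0$ for all $l>j$, and*
$$\dot d_i\ge\frac{v_{h+b-1}-\alpha P}{v_{k+1}}>0. \tag{3.4}$$

**Proof.** The numerator in (3.4) is at least $r+\alpha-\alpha(1+r)=r(1-\alpha)>0$. If $i=N$ there is nothing else to prove. Otherwise $P\le v_2/r\le(1-\alpha)(1+r)$, so
$$(P-1)v_k\le(1-\alpha)r(1+\alpha)\le v_{h+b}. \tag{3.5}$$
By (3.5), the function
$$s\mapsto\frac{v_{h+b}-\alpha s(P-1)}{v_k-\alpha s}$$
is non-decreasing on $[0,b]$, and its value at $0$ is at least $P-1$. Its value at $b$ is $\dot d_i$, and its value at $1$ is the bound in (3.4). This proves (3.4), and also $\dot d_i\ge P-1$.

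The sequence $u_l$ rises from $\alpha b$ to $u_i=\alpha bP$, and then falls to $u_{j+1}=\alpha b(P-\dot d_i)\le\alpha b$. So $u_{j+1}$ is the smallest term up to that point. If $u_l$ has this property for some $l>j$, then (3.3) gives $\dot d_l\ge0$, and hence $u_{l+1}\le u_l$. Induction completes the proof. ∎

## 4 Pure Equilibria of the Ordered Game

**Theorem 4.1.**

*(a) If $\rho\le(3-\sqrt5)/2$, the ordered game has a pure equilibrium for all $N$, all due dates and all $\gamma>0$.*

*(b) If $(3-\sqrt5)/2<\rho<1$, the ordered game with a common due date has no pure equilibrium when $N$ is sufficiently large and $\gamma$ is sufficiently small.*

### 4.1 Existence

**Fractional overlaps.** Let $c_m=\log(v_m/v_{m+1})$, which is positive and increasing in $m$. For an array $\sigma=(\sigma_{lm})_{l<m}$ with entries in $[0,1]$, define
$$H_i=\sum_{l<i}c_{i-l}\sigma_{li},\qquad K_i=\sum_{m>i}c_{m-i}\sigma_{im},\qquad S_i=\sum_{l<i<m}(c_{m-l}-c_{m-l-1})\sigma_{lm},$$
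$$\theta_i(\sigma)=e^{K_i}\big(e^{-H_i}+\alpha-\alpha e^{H_i+S_i}\big). \tag{4.1}$$

If $\sigma$ is the indicator of the overlaps of a profile, then $e^{K_i}=1/v_{k_i+1}$, $e^{-H_i}=v_{h_i+1}$ and $e^{H_i+S_i}=P$. In that case $\theta_i$ is the slope (3.2) with $b=1$.

The bracket in (4.1) is non-increasing in every entry of $\sigma$. It equals $1$ at $\sigma\equiv0$, and it is at least $r(1-\alpha)$ at $\sigma\equiv1$. In particular $\theta_i>0$.

**A fixed point.** Given $\sigma$, define $\mathbf d$ by
$$2(d_i-d_i^*)+\gamma=\gamma/\theta_i(\sigma), \tag{4.2}$$
and let $\mathbf a$ be the corresponding arrival vector. Map $\sigma$ to the set of arrays whose $(l,m)$ entry is $1$ when $d_l>a_m$ and $0$ when $d_l<a_m$. This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point. Fix such a $\sigma$, together with its $\mathbf a$ and $\mathbf d$.

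**The profile is ordered.** Suppose $d_i>d_{i+1}$, so that $a_i>a_{i+1}$. Then $\sigma_{l,i+1}\ge\sigma_{li}$ for $l<i$, and $\sigma_{i+1,m}\le\sigma_{im}$ for $m>i+1$. Hence $H_{i+1}\ge H_i$, $K_{i+1}\le K_i$, and
$$H_{i+1}+S_{i+1}\ge S_i+\sum_{l<i}c_{i-l}\sigma_{l,i+1}\ge H_i+S_i .$$
So $\theta_{i+1}\le\theta_i$. Now (4.2) gives $d_{i+1}\ge d_i$, a contradiction.

Let user $i$ deviate to $x$, and denote the resulting departures by $\mathbf d'$. The user's cost is continuous in $x$, and outside finitely many points its derivative is
$$\big(2(d_i'-d_i^*)+\gamma\big)\dot d_i'-\gamma. \tag{4.3}$$
We show that this is non-positive for $x<a_i$ and non-negative for $x>a_i$.

**Earlier entry.** Let $a_{i-1}<x<a_i$, and let $\sigma'$ indicate the new overlaps. Lemma 3.2 gives $d_i'<d_i$. Lemma 3.1 gives $d_l'>d_l$ for every $l<i$ with $d_l\ge a_i$. Therefore
$$\sigma'_{im}\le\sigma_{im}\quad(m>i),\qquad \sigma'_{lm}\ge\sigma_{lm}\quad(l<i\le m).$$
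It follows that $0<\dot d_i'=\theta_i(\sigma')\le\theta_i(\sigma)$. By (4.2), the derivative (4.3) is non-positive.

**Later entry.** Let $a_j<x<a_{j+1}$ with $j\ge i$, so that users $i,\dots,j$ enter at $x$. Take $b,h,k,k_l$ and $P$ from the new profile. By Lemma 3.2, the departure of user $j$ is non-decreasing as the deviation grows from $a_i$, and it increases strictly once $j$ joins the block. So $d_i'>d_j$, and
$$2(d_i'-d_i^*)+\gamma\ge2(d_j-d_j^*)+\gamma=\gamma/\theta_j(\sigma).$$

It remains to show that $\dot d_i'\ge\theta_j(\sigma)$. Since $d_i'>d_j$, we have $\sigma_{jm}=0$ for $m>j+k$. Thus $e^{K_j}\le1/v_{k+1}$.

If $h=0$, then $\dot d_i'=v_b/v_{b+k}\ge1/v_{k+1}\ge\theta_j(\sigma)$.

If $h\ge1$, then $d_l>d_l'\ge x>a_j$ for $i-h\le l<i$, by Lemma 3.1. This has two consequences.

* We have $\sigma_{lj}=1$ for all $i-h\le l<j$. Hence $e^{-H_j}+\alpha\le v_{h+b-1}$.
* We have $\sigma_{lm}=1$ for $i-h\le l<i$ and $j\le m\le l+k_l$. Hence $H_j+S_j\ge\sum_{l=i-h}^{i-1}c_{k_l}=\log P$.

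So $\theta_j(\sigma)\le(v_{h+b-1}-\alpha P)/v_{k+1}$, which is at most $\dot d_i'$ by (3.4). This proves part (a). ∎

### 4.2 Non-Existence

Fix $\rho\in(\rho^*,1)$ and let all due dates be $0$. For large $N$, the slope (3.2) with $b=1$ is at least $r/2$. Suppose that $\mathbf a$ is a pure equilibrium.

**All users overlap.** By continuity, user 1 can arrange to depart at $0$, at a cost of at most $\gamma/r$. So $d_1\ge-\sqrt{\gamma/r}$. If $a_{i-1}<a_i$, then user $i$ does not gain by entering slightly earlier, and (4.3) gives $d_i\le\gamma/r$. If $a_{i-1}=a_i$, then $d_i=d_{i-1}$.

For small $\gamma$, all departures therefore lie in an interval of length less than $1$. Since sojourn times are at least $1$, we have $a_N<d_1$.

**There is only one candidate.** When all users overlap, (3.2) gives the block $i,\dots,j$ the slope
$$\theta_i-\frac{\alpha(j-i)}r,\qquad\text{where}\quad\theta_i=\frac{v_{i-1}}{v_{N-i+1}}-\frac\alpha r. \tag{4.4}$$
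The numbers $\theta_i$ are positive and strictly decreasing.

Consider a maximal group $i,\dots,j$ of simultaneous arrivals. User $i$ can move earlier alone, and user $j$ can move later alone. So $(2d_i+\gamma)\theta_i\le\gamma\le(2d_i+\gamma)\theta_j$, which forces $i=j$. Consequently
$$2d_j+\gamma=\gamma/\theta_j,\qquad v_j(a_{j+1}-a_j)=v_{N-j}(d_{j+1}-d_j).$$
The second identity holds because users $j$ and $j+1$ receive equal service.

**The candidate fails.** Put $\theta(\xi)=(1-\xi)/(r+\xi)$ and $w=-\theta'/\theta^3>0$. Uniformly in $j$ and $\gamma$,
$$\theta_j=\theta(\alpha j)+O(\alpha),\qquad a_{j+1}-a_j=\tfrac12\gamma\alpha\big(w(\alpha j)+O(\alpha)\big).$$

Let user $i$ deviate to $a_j$, where $\alpha i\to\xi_0$ and $\alpha j\to\xi_1$ as $N\to\infty$, with $0<\xi_0<\xi_1<\rho$. For small $\gamma$ we have $a_N-a_1<1$, so all users keep overlapping. Define
$$\omega(\xi)=\theta(\xi_0)-\frac{\xi-\xi_0}r,\qquad Y(\xi)=\frac1{\theta(\xi_0)}+\int_{\xi_0}^{\xi}\omega w .$$
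Integrate (4.3), using (4.4), and pass to the limit in the Riemann sums. The change in the user's cost, divided by $\gamma^2$, does not depend on $\gamma$ and tends to
$$\frac12\int_{\xi_0}^{\xi_1}(Y\omega-1)\,w .$$

The function $Y\omega-1$ vanishes at $\xi_0$, and its derivative there is
$$\frac1{\theta(\xi_0)}\left(\frac{1+r}{(r+\xi_0)^2}-\frac1r\right).$$
Since $\rho>\rho^*$, we have $1+r<1/r$. So this derivative is negative for $\xi_0$ close to $\rho$. Taking $\xi_1$ close to $\xi_0$ makes the deviation profitable for all large $N$. This proves part (b). ∎

## 5 Chain Formulation of the Fluid Game

We now turn to the fluid game under assumption (G). Call $n\in[0,\rho]$ a *cut* for the pair $(t,s)$ if
$$f'_+(t-d_p^*)\ge s\quad\text{for all }p<n,\qquad f'_-(t-d_p^*)\le s\quad\text{for all }p>n .$$
When $s$ is the slope of $T_q$ at $t$, a cut separates the users who marginally prefer to leave before $t$ from those who prefer to leave after $t$.

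The cuts for $(t,s)$ form a non-empty closed interval. Their graph is closed, by the semicontinuity of $f'_\pm$. They also satisfy a comparison rule.

**(C)** If $n$ is a cut for $(t,s)$, $\tilde n>n$ is a cut for $(\tilde t,\tilde s)$, and $\tilde t\le t$, then $\tilde s\le s$.

Indeed, by (G) there is a $p\in(n,\tilde n)$ such that $f$ is differentiable at $t-d_p^*$. Then $\tilde s\le f'_+(\tilde t-d_p^*)\le f'(t-d_p^*)\le s$.

If a schedule has continuous $D$, then $T=T_q$ is continuously differentiable, with
$$T'(t)=\frac{v(q(t))}{v(q(T(t)))}. \tag{5.1}$$

**Lemma 5.1.** *In every equilibrium, $D$ is continuous and $D(t)$ is a cut for $(t,T'(t))$ at every $t$. Conversely, an ordered schedule with continuous $D$ is an equilibrium if this cut condition holds on the support of the departures.*

A *trial map* is an increasing homeomorphism $T$ of $\mathbb R$ with $1\le t-T(t)\le1/r$. Its *chain* through $t$ is the sequence $(t_k)_{k\in\mathbb Z}$ with $t_0=t$ and $t_{k-1}=T(t_k)$. Along a chain, one user arrives at the moment the preceding one leaves.

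The *chain problem* asks for a non-decreasing sequence $(n_k)$, equal to $0$ far to the left and to $\rho$ far to the right, such that for every $k$,
$$n_k\text{ is a cut for }(t_k,s_k),\qquad s_k=\frac{v(n_{k+1}-n_k)}{v(n_k-n_{k-1})}. \tag{5.2}$$

**Example.** Take the cost (1.1) and linear slowdown. Suppose that the mass $G(t)$ of due dates up to time $t$ is continuous. Then (5.2) is the tridiagonal system
$$n_k=G\left(t_k+\frac\gamma2\cdot\frac{n_{k+1}-2n_k+n_{k-1}}{1-n_k+n_{k-1}}\right).$$

**Lemma 5.2.** *The chain problem has a unique solution, which is continuous under termwise convergence of chains. There is a constant $R$, independent of the chain, such that $n_k=0$ when $t_k\le-R$ and $n_k=\rho$ when $t_k\ge R$. The solutions for two chains compare as follows.*

*(a) If $\tilde t_k\le t_k$ for all $k$, then $\tilde n_k\le n_k$ for all $k$.*

*(b) If $\tilde t_k\le t_k$ for $k\ge1$ and $\tilde t_k\ge t_k$ for $k\le0$, then $\tilde n_1-\tilde n_0\le n_1-n_0$.*

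Both lemmas are proved in the appendix.

For a trial map $T$, let $D_T(t)$ be the term $n_0$ for the chain through $t$. By Lemma 5.2, $D_T$ is continuous and non-decreasing, and $n_k=D_T(t_k)$. Define
$$A_T=D_T\circ T^{-1},\qquad q_T=A_T-D_T,\qquad \Phi(T)=T_{q_T}.$$

**Proposition 5.3.** *The map $\Phi$ preserves pointwise order. Its fixed points are exactly the maps $T=T_q$ of equilibria, and the cumulative departures of such an equilibrium are $D_T$. There exist equilibria $\underline q$ and $\overline q$ such that $\underline q\le q\le\overline q$ for every equilibrium $q$.*

**Proof.** If $\tilde T\ge T$, their chains through any $t$ satisfy Lemma 5.2(b). So $q_{\tilde T}\le q_T$, and hence $\Phi(\tilde T)\ge\Phi(T)$.

For an equilibrium, Lemma 5.1 and (5.1) show that $n_k=D(t_k)$ solves (5.2). Thus $D_T=D$ and $\Phi(T)=T$. Conversely, if $\Phi(T)=T$, then $A_T$ and $D_T$ define an ordered schedule. It is an equilibrium by Lemma 5.1.

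Iterate $\Phi$ from the largest trial map, $t\mapsto t-1$. The iterates decrease and have slopes in $[r,1/r]$. So they converge locally uniformly to a trial map $T$, and their chains converge termwise. Lemma 5.2 and bounded convergence give $\Phi(T)=T$.

Every fixed point lies below every iterate, so $q_T$ is the least equilibrium occupancy. Starting from $t\mapsto t-1/r$ gives the greatest one. ∎

## 6 Uniqueness and Computation

> **Algorithm 1: Chain iteration**
>
> **Input:** the model parameters and a number of steps $n$
> **Output:** a map $T^{(n)}$ from departure times to arrival times
>
> 1. Set $T^{(0)}(t)=t-1$.
> 2. For $m=1,\dots,n$, solve (5.2) along the chains of $T^{(m-1)}$, put $q(t)=n_1-n_0$ for the chain through $t$, and set $T^{(m)}=T_q$.

### 6.1 Below the Jam Level

**Theorem 6.1.** *Assume (G) and $\rho<1$. Let $v(q)=1-q$, or more generally let $v$ be strictly decreasing and 1-Lipschitz with $v(0)=1$. Then the fluid game has exactly one equilibrium. If $T$ is its map, then every trial map $\tilde T$ satisfies*
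$$\|\Phi(\tilde T)-T\|\le\rho\,\|\tilde T-T\|. \tag{6.1}$$
*In particular, Algorithm 1 satisfies $\|T^{(n)}-T\|\le\rho^{n+1}/(1-\rho)$.*

**Proof.** An equilibrium exists by Proposition 5.3. It suffices to prove (6.1) for any equilibrium map $T$. Applying (6.1) to a second fixed point gives uniqueness. The error bound follows from $\|T^{(0)}-T\|\le1/r-1\le\rho/(1-\rho)$.

Let $\varepsilon=\|\tilde T-T\|$. Since $\Phi$ preserves order, $\Phi(\tilde T)$ lies between $\Phi(\tilde T\wedge T)$ and $\Phi(\tilde T\vee T)$. We may therefore assume that $\tilde T\le T$ or that $\tilde T\ge T$.

Write $D,q$ for the functions associated with $T$, and $\tilde A,\tilde D,\tilde q$ for those associated with $\tilde T$. Put $V=v\circ q$ and $\tilde V=v\circ\tilde q$. Suppose first that $T-\varepsilon\le\tilde T\le T$.

**Step 1: comparison at one point of a chain.** Let $(t_k)$ be a chain of $T$. Set
$$\tau_k=\tilde T(t_{k+1})\in[t_k-\varepsilon,t_k],\qquad \Delta_k=\tilde D(t_k)-D(t_k),$$
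$$\hat q_k=\tilde A(\tau_k)-\tilde D(t_k)=q(t_k)+\Delta_{k+1}-\Delta_k,\qquad W_k=\frac{v(\hat q_k)}{V(t_k)} .$$
Here $\hat q_k=\tilde D(t_{k+1})-\tilde D(t_k)$ lies in $[0,\rho]$. Also, $W_k\ge1$ if and only if $\Delta_{k+1}\le\Delta_k$. Define the non-negative errors
$$x_k=\frac{\tilde A(t_k)-\tilde A(t_k-\varepsilon)}{V(t_k)},\qquad y_k=\frac{\tilde D(t_k)-\tilde D(t_k-\varepsilon)}{V(t_k)} .$$

We have $\tilde q(t_k)-\hat q_k=\tilde A(t_k)-\tilde A(\tau_k)$ and $\tilde q(\tau_k)-\hat q_k=\tilde D(t_k)-\tilde D(\tau_k)$. Since $v$ is decreasing and 1-Lipschitz,
$$W_k-x_k\le\frac{\tilde V(t_k)}{V(t_k)}\le W_k,\qquad W_k-y_k\le\frac{\tilde V(\tau_k)}{V(t_k)}\le W_k. \tag{6.2}$$

At time $t_k$, the number $D(t_k)$ is a cut for the slope $V(t_k)/V(t_{k-1})$, and $\tilde D(t_k)$ is a cut for the slope $\tilde V(t_k)/\tilde V(\tau_{k-1})$. Rule (C) and (6.2) therefore give
$$\Delta_k>0\ \Longrightarrow\ W_{k-1}\ge W_k-x_k,\qquad \Delta_k<0\ \Longrightarrow\ W_k\ge W_{k-1}-y_{k-1}. \tag{6.3}$$

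**Step 2: summation along the chain.** We claim that
$$\frac{\tilde V(t_0)}{V(t_0)}\ge1-\sum_{k\ge0}x_k-\sum_{k<0}y_k. \tag{6.4}$$
If $W_0\ge1$, this follows from (6.2). Otherwise $\Delta_1>\Delta_0$, so $\Delta_1>0$ or $\Delta_0<0$. Recall that $\Delta_k=0$ for large $|k|$.

* If $\Delta_1>0$, let $j\ge1$ be the first index with $\Delta_{j+1}\le0$. Then $W_j\ge1$, and (6.3) gives $W_0\ge1-x_1-\dots-x_j$.
* If $\Delta_0<0$, let $j\le-1$ be the last index with $\Delta_j\ge0$. Then $W_j\ge1$, and (6.3) gives $W_0\ge1-y_j-\dots-y_{-1}$.

In both cases (6.2) yields (6.4).

**Step 3: integration over one trip.** Fix $d$ and put $a=T(d)$. Multiply (6.4) by $V(t_0)$ and integrate over $t_0\in[a,d)$. By (5.1), $V(t_0)\,dt_0=V(t_k)\,dt_k$. The ranges of $t_k$ partition $[a,\infty)$ for $k\ge0$, and they partition $(-\infty,a)$ for $k<0$. Hence
$$\begin{aligned}\int_a^d\tilde V&\ge1-\int_a^\infty\big(\tilde A(t)-\tilde A(t-\varepsilon)\big)dt-\int_{-\infty}^a\big(\tilde D(t)-\tilde D(t-\varepsilon)\big)dt\\&=1-\int_{a-\varepsilon}^a\big(\rho-\tilde q(t)\big)dt .\end{aligned}$$
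Since $1-\tilde q\le\tilde V\le1$,
$$\int_{a-\varepsilon}^a(\rho-\tilde q)\le\int_{a-\varepsilon}^a\tilde V-(1-\rho)\varepsilon\le\int_{a-\rho\varepsilon}^a\tilde V .$$
Thus $\int_{a-\rho\varepsilon}^d\tilde V\ge1$, which means that $\Phi(\tilde T)(d)\ge T(d)-\rho\varepsilon$. We also have $\Phi(\tilde T)\le T$, so (6.1) holds in this case.

**Step 4: the case $T\le\tilde T\le T+\varepsilon$.** Now $\tau_k\in[t_k,t_k+\varepsilon]$. Define $x_k$ and $y_k$ using the increments of $\tilde A$ and $\tilde D$ over $[t_k,t_k+\varepsilon]$. The two ratios in (6.2) then lie in $[W_k,W_k+x_k]$ and $[W_k,W_k+y_k]$ respectively. Rule (C) gives
$$\Delta_k<0\ \Longrightarrow\ W_{k-1}\le W_k+x_k,\qquad \Delta_k>0\ \Longrightarrow\ W_k\le W_{k-1}+y_{k-1}.$$
Step 2 with the signs reversed bounds $\tilde V(t_0)/V(t_0)$ above by $1+\sum_{k\ge0}x_k+\sum_{k<0}y_k$. Step 3 then gives
$$\int_a^d\tilde V\le1+\int_a^{a+\varepsilon}(\rho-\tilde q)\le1+\int_a^{a+\rho\varepsilon}\tilde V .$$
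Hence $T\le\Phi(\tilde T)\le T+\rho\varepsilon$. ∎

### 6.2 Above the Jam Level

For linear slowdown with $\rho>1$, we consider schedules with $\sup q<1$. Lemma 5.1 still applies to these, because $v$ can be changed above $\sup q$ so that it stays positive.

**Theorem 6.2.** *Let $v(q)=1-q$ and use the cost (1.1). For every $\rho>1$, there are due dates and a $\gamma>0$ for which the fluid game has two distinct equilibria with $\sup q<1$.*

**Proof.** We take $\gamma=2$ and a large demand $\ell$. Dividing time by $\ell$ restores unit demand, with $\gamma=2/\ell$. The first order condition is
$$T'(d_p)=1+d_p-d_p^*. \tag{6.5}$$

Equilibria of separate populations that occupy disjoint time intervals combine into an equilibrium. Indeed, each user's own trip is unchanged, and no other departure time becomes cheaper. By adding groups of mass at most $1/2$ with remote due dates, we may therefore assume $\rho\le5/4$.

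Put $\delta=(\rho-1)/23$ and $\mu=24\delta<1/3$. The population consists of an early group of mass $\mu$ and a main group of mass $1-\delta$. The main group has due date $1$.

**An equilibrium in which the groups overlap.** For $0\le t\le1/\delta$, define
$$\chi(t)=\mu\big(1\wedge(2-t)^+\big),\qquad \zeta(t)=\left(\frac{t(1-\chi(t))-\delta}{1+t}\right)^+ .$$
The function $\zeta$ is non-decreasing and rises from $0$ to $1-\delta$.

Let $C$ be large. A mass $\zeta(t)$ of main users arrives by time $t^2/2-C$ and departs by time $t$. The early users all arrive before $-C$, and a mass $\chi(t)$ of them remains at time $t^2/2-C$.

The main user who departs at $t$ sees the rate $1-\chi-\zeta$ on arrival and the rate $\delta+\zeta=t(1-\chi-\zeta)$ on departure. So all main users receive equal service and satisfy (6.5). For the last of them, this service is
$$1-\frac1{2\delta}+\delta C+\int_0^{1/\delta}\zeta(t)\,dt. \tag{6.6}$$
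Choose $C$ so that (6.6) equals $\ell$.

Early users depart at the times $t^2/2-C$ with $1\le t\le2$. The ratio of their rate on departure to their rate on arrival is
$$s(t)=\frac{1+\delta-\chi(t)}{(1+t)(1-\mu+\chi(t))}.$$
Space their arrivals according to $da=s(t)\,t\,dt$, so that they receive equal service. Translate these arrivals so that the service equals $\ell$. For large $\ell$ they all precede $-C$, as required.

Give the early users the due dates $t^2/2-C+1-s(t)$, so that (6.5) holds. These due dates increase in $t$, because $s'\le\mu/(1-\mu)^2<1$. They are at most $3-C<1$. The schedule is thus ordered, and it is an equilibrium by Lemma 5.1. Its service rate is bounded away from zero, and it has a single busy period.

**An equilibrium in which the groups are separate.** Repeat the construction for the main group alone, with $\chi\equiv0$. This gives a function $\zeta_0\ge\zeta$ and a constant $C_0$. By (6.6),
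$$\delta(C-C_0)=\int_0^{1/\delta}(\zeta_0-\zeta)\ge\int_{1/2}^1\frac{\mu t}{1+t}\,dt\ge\frac\mu6=4\delta .$$
In this equilibrium, main users arrive no earlier than $-C_0\ge4-C$.

The early group alone has an equilibrium by Proposition 5.3. In it $T'\le1/(1-\mu)\le3/2$, so by (6.5) all departures occur by time $7/2-C$. These two equilibria combine into an equilibrium with more than one busy period. It therefore differs from the first. ∎

### 6.3 Large Populations

The following result, proved in the appendix, connects the two games.

**Proposition 6.3.** *Fix $\rho<1$ and $\gamma>0$, and let $N\to\infty$ with $\alpha=\rho/(N-1)$. Suppose that the due dates are uniformly bounded, and that the due date of user $\lceil p/\alpha\rceil$ tends to $d_p^*$ for almost every $p$. Let $q_N$ be the occupancies of any sequence of pure equilibria of the ordered games. Then $\alpha q_N$ converges uniformly to the equilibrium occupancy of the fluid game with $v(q)=1-q$ and cost (1.1).*

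## 7 Conclusion and Outlook

With equal demands and linear slowdown, the load controls two different properties of the rush-hour game. Pure equilibria of the ordered finite game are guaranteed exactly up to load $(3-\sqrt5)/2$. The fluid equilibrium remains unique, and Algorithm 1 converges to it geometrically, until the population reaches the jam level. This is twice the population at which hypercongestion becomes possible.

Several questions remain. Theorem 4.1 concerns the simultaneous game with the entry order of [8]. It does not cover subgame perfect equilibria, or finite games in which users may overtake each other. Its proof also gives no efficient algorithm. Finally, the chain formulation relies on all users sharing a single map from departures to arrivals, so unequal demands would require a different approach.

## A Proofs

**Proof of Lemma 5.1.**

*There are no atoms.* Suppose that $D$ has an atom in equilibrium, and take the chain $(t_k)$ through it. Let $t_i,\dots,t_j$ be a maximal run of atoms. It is finite because the schedule has bounded support. Put
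$$J_k=\frac{v(q(t_k+))}{v(q(t_k-))}.$$
Since $q(t_k\pm)=D(t_{k+1}\pm)-D(t_k\pm)$, we have $J_{i-1}<1<J_j$.

For $i\le k\le j$, assumption (G) provides a user for whom $t_k$ is optimal and $f$ is differentiable at $t_k-d_p^*$. Hence $T'_+(t_k)\le T'_-(t_k)$. By the one-sided form of (5.1), this says that $J_k\le J_{k-1}$. So $J_j\le J_{i-1}$, a contradiction.

*The condition holds on the support.* Reassign the departure times to the users in increasing order. For convex $f$, the monotone coupling minimizes the integral of $f(d-d_p^*)$ among couplings with the given marginals [10, Section 2.2]. The integral of $T(d)$ is unchanged. Thus the total cost does not increase, and almost every user still minimizes (2.1).

For such a user, $p=D(d_p)$ is a cut for $(d_p,T'(d_p))$. These times are dense in the support. Since the graph of cuts is closed, the condition holds on the whole support.

*The condition extends to all times.* Let $(t_1,t_2)$ be a component of the complement of the support. There are no departures in this interval and no arrivals in its image under $T$. By (5.1), $T'$ is non-increasing on it.

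If $p<D(t)$ for some $t\in(t_1,t_2)$, then $t_1$ is finite and
$$f'_+(t-d_p^*)\ge f'_+(t_1-d_p^*)\ge T'(t_1)\ge T'(t).$$
The case $p>D(t)$ uses $t_2$ in the same way.

*The converse.* By the preceding step, the cut condition holds at all times. For all but countably many $p$, the set $\{D=p\}$ is the single point $d_p$. The function (2.1) is then non-increasing before $d_p$ and non-decreasing after it. ∎

**Proof of Lemma 5.2.**

*Comparison.* For two solutions, put $\Delta_k=\tilde n_k-n_k$ and
$$\kappa_k=\frac{v(\tilde n_{k+1}-\tilde n_k)}{v(n_{k+1}-n_k)}.$$
Then $\kappa_k<1$ if and only if $\Delta_{k+1}>\Delta_k$. Rule (C) has two consequences.

* If $\Delta_k>0\vee\Delta_{k-1}$ and $\tilde t_k\le t_k$, then $\kappa_k\le\kappa_{k-1}<1$. So $\Delta_{k+1}>\Delta_k$.
* If $\Delta_k<0\wedge\Delta_{k+1}$ and $\tilde t_k\ge t_k$, then $\kappa_{k-1}\le\kappa_k<1$. So $\Delta_{k-1}<\Delta_k$.

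Neither implication can be iterated indefinitely, because $\Delta_k=0$ for large $|k|$. For (a), start at the first positive $\Delta_k$. For (b), if $\Delta_1>\Delta_0$, start at $k=1$ when $\Delta_1>0$ and at $k=0$ otherwise. Uniqueness follows from (a).

*Existence on a window.* Extend $v$ by $v(q)=1-q$ for $q<0$. Fix $n_{-K-1}=0$ and $n_{K+1}=\rho$. Kakutani's theorem gives numbers $n_{-K},\dots,n_K\in[0,\rho]$ that satisfy (5.2) for $|k|\le K$.

Suppose that some increment $n_{k+1}-n_k$ is negative, and take the first $k$ at which the increment is minimal. Both $k$ and $k+1$ lie in the window, and $s_k>1\ge s_{k+1}$. But $n_k>n_{k+1}$ and $t_k<t_{k+1}$, so (C) gives $s_k\le s_{k+1}$. This contradiction shows that the sequence is non-decreasing.

*Removing the window.* By (G), there are $B>0$ and $\lambda\in(0,1)$ such that, for all $p$,
$$f'_+(t-d_p^*)\le\lambda\quad(t\le-B),\qquad f'_-(t-d_p^*)\ge1/\lambda\quad(t\ge B).$$
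Choose $m$ with $\lambda^m<r$, and put $R=B+m/r$. Take $K$ so large that $t_{-K}\le-R$ and $t_K\ge R$.

If $t_k\le-R$ and $n_k>0$, then $s_k\cdots s_{k+m-1}\le\lambda^m<r$. This product telescopes to a ratio of two service rates, which is at least $r$. Hence $n_k=0$. Similarly, $n_k=\rho$ when $t_k\ge R$. Extending the sequence by constants now solves (5.2) for all $k$.

*Continuity.* If chains converge termwise, every limit point of their solutions solves the limiting problem. This follows from the closed graph of cuts and the uniform bound $R$. Uniqueness then gives convergence. ∎

**Proof of Proposition 6.3.** Define $T_N$ by $\int_{T_N(t)}^tv_{q_N(s)}\,ds=1$. As in the proof of Lemma 5.1, its slope is non-increasing on every interval without departures.

Suppose $a_j<a_{j+1}$, and let user $j$ enter slightly later. For large $N$ the slope (3.2) is at least $r/2$. Its parameters are $b=1$, $h=q_N(a_j+)-1$ and $k=q_N(d_j+)$, so its reciprocal is $(T_N)'_+(d_j)+O(\alpha)$. The equilibrium condition gives
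$$f'(d_j-d_j^*)\ge(T_N)'_+(d_j)-O(\alpha).$$
If $a_{j-1}<a_j$, a slightly earlier entry gives in the same way
$$f'(d_j-d_j^*)\le(T_N)'_-(d_j)+O(\alpha).$$
Apply these inequalities to the last and the first member of each group of simultaneous arrivals. They show that the departure times are uniformly bounded.

For $t>d_i$, apply the first inequality to the last user who departs before $t$. This gives $f'(t-d_i^*)\ge T_N'(t)-O(\alpha)$ almost everywhere. For $t<d_i$, apply the second inequality to the first user who departs after $t$. Integrating, we obtain for all $t$
$$f(d_i-d_i^*)-T_N(d_i)\le f(t-d_i^*)-T_N(t)+O(\alpha)|t-d_i|. \tag{A.1}$$

By Helly's selection theorem, every subsequence has a further subsequence along which $a_{\lceil p/\alpha\rceil}$ and $d_{\lceil p/\alpha\rceil}$ converge for almost every $p$. Then $\alpha q_N$ converges almost everywhere to the occupancy $q$ of the limit. The service rates converge to $1-q$, so $T_N\to T_q$ locally uniformly.

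The limit is therefore a schedule, and by (A.1) it is an equilibrium. By Theorem 6.1 it does not depend on the subsequence. Its functions $A$ and $D$ are continuous, so the scaled cumulative arrivals and departures converge uniformly. ∎

## References

[1] M. Ameli, M. S. Shirani Faradonbeh, J.-P. Lebacque, H. Abouee-Mehrizi and L. Leclercq. Departure time choice models in urban transportation systems based on mean field games. *Transportation Science*, 56(6):1483–1504, 2022.

[2] R. Arnott and J. Buli. Solving for equilibrium in the basic bathtub model. *Transportation Research Part B*, 109:150–175, 2018.

[3] R. Arnott, A. Kokoza and M. Naji. Equilibrium traffic dynamics in a bathtub model: A special case. *Economics of Transportation*, 7–8:38–52, 2016.

[4] C. F. Daganzo. The uniqueness of a time-dependent equilibrium distribution of arrivals at a single bottleneck. *Transportation Science*, 19(1):29–37, 1985.

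[5] M. Fosgerau. Congestion in the bathtub. *Economics of Transportation*, 4(4):241–255, 2015.

[6] M. Haviv and L. Ravner. A survey of queueing systems with strategic timing of arrivals. *Queueing Systems*, 99:163–198, 2021.

[7] R. Lamotte and N. Geroliminis. The morning commute in urban areas with heterogeneous trip lengths. *Transportation Research Part B*, 117:794–810, 2018.

[8] L. Ravner, M. Haviv and H. L. Vu. A strategic timing of arrivals to a linear slowdown processor sharing system. *European Journal of Operational Research*, 255(2):496–504, 2016. arXiv:1508.03420.

[9] L. Ravner and Y. Nazarathy. Scheduling for a processor sharing system with linear slowdown. *Mathematical Methods of Operations Research*, 86:71–102, 2017. arXiv:1508.03136.

[10] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[11] R. Zhong, J. Xiong, Y. Huang, N. Zheng, W. H. K. Lam, T. Pan and B. He. Dynamic user equilibrium for departure time choice in the basic trip-based model. *Transportation Research Part C*, 128:103190, 2021.
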